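# A Sharp Step Size Threshold for Interior Point Alternating Minimization Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the two steps of an interior point alternating minimization (AM) must be balanced for training to end at a local minimizer. In each iteration the barrier parameter $\alpha$ grows by a factor $\rho$, and the network parameters move a fraction $\gamma$ of the way to their minimizer. The deciding condition is $\rho(1-\gamma)^2\le 1$, which involves neither the data nor the network size. Under it, every bounded run satisfying a rank condition converges to a strictly complementary stationary point, with error $O(1/\alpha)$ in the cost. With exact centering and $\gamma<1$, the limit is a local minimizer except for a null set of initial points. If constant $\rho$ and $\gamma$ violate the condition, a three sample network has an open set of initial points on which strict complementarity, the rate, and local minimality all fail. The results hold on any polytope and allow $L$ bits of accuracy in $O(\log L)$ iterations, up to an additive term that depends on the run.

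## 1 Introduction

Alternating minimization trains a network of local experts by improving, in turn, the assignment of samples to experts and the experts' parameters. The assignment step is a linear program (LP). Lemmon and Szymanski [1] proposed to interleave the parameter step with a small-step interior point (IP) method [2] for this LP. They gave data dependent upper bounds on both step sizes and counted $O(\sqrt nL)$ iterations to close the LP's duality gap. They left open the simultaneous convergence of the two steps, and named large-step methods as a topic for further study.

Later work addresses parts of this question. For a fixed objective, proximal AM converges to a critical point under the Kurdyka–Łojasiewicz inequality [3]. For AM with relaxed assignments, which is the closest later setting, Van Dessel and Glineur [4] prove that accumulation points are critical. Nonconvex barrier methods reach approximate first or second order stationary points [5, 6, 7]. Such points need not be local minimizers. Plain AM can stop at a tie between two experts [8], and even minimizers of a barrier function can converge to a point that is not a local minimizer [9]. IP limits are strictly complementary for LP [10], while the nonconvex results in [11] assume a sufficient optimality condition at the limit. Saddle avoidance theorems [12, 13, 14] treat unstable fixed points of the iteration, whereas a tie can attract an open set. Ties can be escaped by adding a search or a random perturbation to the algorithm [8, 15, 16].

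This paper shows that the logarithmic barrier itself removes the ties, and finds the exact range of constant step sizes in which it does so. Theorem 1 proves simultaneous convergence, strict complementarity, and a rate for the training cost. Theorem 2 proves convergence to a local minimizer from almost every initial point. Theorem 3 shows that the step size condition is sharp. Steps may be large, the LP may be degenerate, and the data need not be generic. The rank assumption of [1] is retained, but only along the run.

## 2 Problem Statement

The network of [1] has $M$ agents. Agent $m$ has a regressor $\theta_m\in\mathbb R^N$ and a radial basis function center $\omega_m\in\mathbb R^N$, and $\Theta$ collects these parameters. The training samples $(z_i,y_i)$, $i=1,\dots,R$, have weights $p_i>0$, and the inputs span $\mathbb R^N$. Sample $i$ is assigned to agent $m$ with probability $x_{mi}=Q(m|z_i)$, at the cost

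$$c_{mi}(\Theta)=p_i\left[\kappa_e(y_i-\theta_m^Tz_i)^2+\kappa_c\|\omega_m-z_i\|^2\right],\qquad \kappa_e,\kappa_c>0. \tag{1}$$

With $n=MR$ and the constraints $\sum_m x_{mi}=1$, training is an instance of

$$\text{minimize } f(x,\Theta)=c(\Theta)^Tx\quad\text{over }\Theta\in\mathbb R^D,\ \ x\in P=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}. \tag{2}$$

The results apply to every problem (2) with the following properties, all of which the network has.

* $P$ is bounded and contains a strictly positive point.
* $c$ is real analytic, $f$ is bounded below on $P\times\mathbb R^D$, and $f(x,\cdot)$ is convex for $x\in P$.
* For strictly positive $x\in P$, the function $f(x,\cdot)$ has an everywhere positive definite Hessian and a minimizer $S(x)$.

The symbols $\nabla$ and $\nabla^2$ denote derivatives in $\Theta$. Let $F(\Theta)=\min_{x\in P}f(x,\Theta)$.

A feasible pair $(x^*,\Theta^*)$ is a *strictly complementary stationary point* if $\nabla f(x^*,\Theta^*)=0$ and some slack vector $s=c(\Theta^*)-A^T\pi\ge0$ satisfies $s^Tx^*=0$ and $x^*+s>0$. It is a *local minimizer* if $f(x,\Theta)\ge f(x^*,\Theta^*)$ for all $x\in P$ and all $\Theta$ near $\Theta^*$. Note that $x$ is not restricted to a neighborhood of $x^*$.

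## 3 Training Algorithm

The *central point* for $(\alpha,\Theta)$ minimizes $\alpha f(x,\Theta)-\sum_j\log x_j$ over $P$. As in [1, 2], the proximity of a strictly positive $x\in P$ to the central point is

$$\delta(x,\alpha,\Theta)=\|P_{AX}(\alpha Xc(\Theta)-\mathbf 1)\|=\min_\pi\|\alpha X(c(\Theta)-A^T\pi)-\mathbf 1\|,$$

where $X=\mathrm{diag}(x)$ and $P_{AX}$ is the orthogonal projection onto $\ker AX$.

**Algorithm 1 (Interior Point AM)**

> Choose $\Theta_0$. For $k=0,1,2,\dots$
>
> $Q$-update: find a strictly positive $x_k\in P$ with $\delta(x_k,\alpha_k,\Theta_k)\le\delta_k$.
>
> $\Theta$-update: set $\Theta_{k+1}=(1-\gamma_k)\Theta_k+\gamma_kS(x_k)$.

This is the iteration of [1], with a centering tolerance in place of a fixed number of descent steps. Throughout, the parameters satisfy

$$0<\alpha_k\le\alpha_{k+1},\qquad \sum_k\frac{\sqrt{\alpha_{k+1}}}{\alpha_k}<\infty,\qquad 0<\gamma_{\min}\le\gamma_k\le1,\qquad \tfrac12\ge\delta_k\to0. \tag{3}$$

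They may be chosen adaptively unless stated otherwise. Every geometrically increasing schedule is allowed, as is $\alpha_{k+1}=\alpha_k^r$ with $1<r<2$ and $\alpha_0>1$.

A run is *regular* if $\Theta_k$ is bounded and $\nabla^2f(x_k,\Theta_k)\succeq\lambda I$ for some $\lambda>0$ and all $k$. For the network, the Hessian is block diagonal with blocks $2\kappa_eB_m$ and $2\kappa_c(\sum_ip_ix_{mi})I$, where $B_m=\sum_ip_ix_{mi}z_iz_i^T$. A run is therefore regular exactly when the $B_m^{-1}$ stay bounded along it. In [1] this bound is assumed over all assignments. If a positive multiple of $\|\Theta\|^2$ is added to each cost (1), then every run is regular.

In [1], $\gamma_k$ is kept small so that the previous assignment stays near the central path. For the network this precaution is unnecessary, since centering from scratch is cheap.

**Proposition 1** *For the network, given $c(\Theta)$, $\alpha$ and $0<\delta\le\frac12$, a point of proximity at most $\delta$ can be found in $O(n\log(n/\delta))$ arithmetic operations.*

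**Proof:** Fix $i$. Let $a_m=\alpha(c_{mi}-\min_lc_{li})$ and $\psi(t)=\sum_m(a_m+t)^{-1}$. Then $\psi(1)\ge1\ge\psi(M)$ and $|\psi'|\le M$ on $[1,M]$. Bisection finds $t$ with $|\psi(t)-1|\le\delta/(2\sqrt n)$ in $O(\log(n/\delta))$ steps.

Put $x_{mi}=1/(\psi(t)(a_m+t))$ and $s_{mi}=(a_m+t)/\alpha$. Then $\sum_mx_{mi}=1$, the difference $c_{mi}-s_{mi}$ does not depend on $m$, and $|\alpha x_{mi}s_{mi}-1|\le\delta/\sqrt n$. $\square$

## 4 Theoretical Results

This section shows that the two updates need only be linked by the condition

$$\frac{\alpha_{k+1}}{\alpha_k}(1-\gamma_k)^2\le1\qquad\text{for all large }k. \tag{4}$$

This is a *lower* bound on $\gamma_k$. For the schedule $\alpha_{k+1}=(1+\nu/\sqrt n)\alpha_k$ of [1], it holds whenever $\gamma_k\ge\nu/(2\sqrt n)$.

**Theorem 1** *Assume (4). Every regular run $(x_k,\Theta_k)$ converges to a strictly complementary stationary point $(x^*,\Theta^*)$, and*

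$$\|\Theta_k-\Theta^*\|^2+|f(x_k,\Theta_k)-f(x^*,\Theta^*)|=O(1/\alpha_k). \tag{5}$$

*If $x^*$ is a vertex of $P$, the limit is a strict local minimizer.*

**Proof:** Write

$$\mu_k=1/\alpha_k,\quad\rho_k=\alpha_{k+1}/\alpha_k,\quad\beta_k=1-\gamma_k,\quad q_k=\rho_k\beta_k^2,\quad\eta_k=\mu_k\sqrt{\alpha_{k+1}},\quad S_k=S(x_k).$$

By (3), both $\eta_k$ and $\sqrt{\mu_k}\le\eta_k$ are summable. The letters $C$ and $\epsilon$ denote positive constants, and $\sigma_k$ denotes a nonnegative summable sequence. All three may change from line to line. Estimates are asserted for large $k$.

The $Q$-update supplies a slack vector $s_k$ with

$$f(\zeta,\Theta_k)=s_k^T\zeta\quad(\zeta\in\ker A),\qquad|\alpha_kx_{k,j}s_{k,j}-1|\le\delta_k. \tag{6}$$

Hence $s_k>0$, $s_k^Tx_k\le2n\mu_k$, and $f(x_k,\Theta_k)\le F(\Theta_k)+2n\mu_k$.

*Step 1: Convergence of $\Theta_k$.* Let $r_k=f(x_k,\Theta_k)-f(x_k,S_k)\ge0$. Convexity gives

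$$F(\Theta_{k+1})\le f(x_k,\Theta_{k+1})\le F(\Theta_k)+2n\mu_k-\gamma_{\min}r_k,$$

so $r_k\to0$. By regularity, $\nabla^2f(x_k,\cdot)\succeq(\lambda/2)I$ on a ball of fixed radius $\epsilon$ about $\Theta_k$. Taylor's formula about $S_k$, with integral remainder, gives

$$r_k\ge(\lambda/4)\min(\epsilon,\|\Theta_k-S_k\|)^2.$$

Thus $\Theta_k-S_k\to0$. The bounded sequence $\Theta_k$ has steps tending to zero, so its cluster set is connected.

If $(x',\Theta')$ is a cluster point of the run, then $x'$ solves the LP at $\Theta'$, and $\Theta'$ is the unique minimizer of $f(x',\cdot)$. Suppose that two pairs with these properties have $\Theta'\ne\Theta''$, and that their LPs have the same optimal face. Then

$$F(\Theta')=f(x',\Theta')<f(x',\Theta'')=F(\Theta''),$$

and by symmetry the reverse inequality also holds. This is impossible. Since $P$ has finitely many faces, the cluster points of $\Theta_k$, over all regular runs, lie in one finite set. By connectedness $\Theta_k$ converges to some $\Theta^*$.

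*Step 2: Notation at the limit.* Put $f^*=F(\Theta^*)$ and $g(x)=\nabla f(x,\Theta^*)$. The map $g$ is linear on $\mathbb R^n$. Define

$$u_k=\Theta_k-\Theta^*,\qquad g_k=g(x_k),\qquad t_k=\mu_k+\|g_k\|,\qquad e_k=\mu_k+\|u_k\|^2.$$

All four tend to zero.

Let $\Phi$ be the optimal face of the LP at $\Theta^*$, and let $\Psi=\{x\in\Phi:g(x)=0\}$. This set contains the cluster points of $x_k$. Let $J$ and $J_0\subseteq J$ be the sets of coordinates that do not vanish identically on $\Phi$ and on $\Psi$, respectively. Fix $x^\circ\in\Psi$ with support $J_0$. The main task is to prove $J_0=J$.

Let $H_k$ be the average of $\nabla^2f(x_k,\cdot)$ over the segment from $\Theta^*$ to $S_k$. Then $(\lambda/2)I\preceq H_k\preceq CI$ and $g_k+H_k(S_k-\Theta^*)=0$. Therefore

$$u_{k+1}=\beta_ku_k-\gamma_kH_k^{-1}g_k,\qquad\|g_k\|\le C(\beta_k\|u_k\|+\|u_{k+1}\|). \tag{7}$$

Also, for every $\zeta\in\mathbb R^n$,

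$$f(\zeta,\Theta_k)=f(\zeta,\Theta^*)+g(\zeta)^Tu_k+O(\|\zeta\|\|u_k\|^2). \tag{8}$$

*Step 3: Estimates near the limit.* Hoffman's bound [17] states that the distance to the nonempty solution set of a fixed system of linear inequalities is at most a constant times the violation of the system. Let $\hat x_k$ be the point of $\Phi$ nearest to $x_k$. The bound gives

$$\|x_k-\hat x_k\|\le Cf(x_k-\hat x_k,\Theta^*)\le C\mu_k+C\|u_k\|\|x_k-\hat x_k\|.$$

Absorbing the last term, and then applying Hoffman's bound to $\Psi$, we obtain

$$\|x_k-\hat x_k\|\le C\mu_k,\qquad\mathrm{dist}(x_k,\Psi)\le Ct_k. \tag{9}$$

Let $h(u)=\max_{x\in\Phi}(-g(x)^Tu)\ge0$. The polytope $g(\Phi)$ contains $0$ and agrees near $0$ with the cone it generates. So, for some $\epsilon$, it contains $\epsilon p/\|p\|$ for each of its nonzero points $p$. Taking $p=g(\hat x_k)$ when this is nonzero, and using (9), gives

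$$-g_k^Tu\le Ct_kh(u)+C\mu_k\|u\|\qquad\text{for all }u. \tag{10}$$

For $x\in\Phi$, expand both sides of $f(x,\Theta_k)\ge f(x_k,\Theta_k)-2n\mu_k$ by (8), and use $f(x_k,\Theta^*)\ge f^*$. Maximizing over $x$ yields

$$h(u_k)\le-g_k^Tu_k+Ce_k\le Ct_kh(u_k)+Ce_k.$$

Since $t_k\to0$, this and (10) give

$$h(u_k)\le Ce_k,\qquad-g_k^Tu_{k+1}\le Ct_ke_{k+1}+C\mu_k\|u_{k+1}\|. \tag{11}$$

They also give $-g_k^Tu_k\le Ce_k$, so $f(x_k,\Theta_k)\ge f^*-Ce_k$. Comparison with $x^\circ$ gives the matching upper bound, and hence

$$|f(x_k,\Theta_k)-f^*|\le Ce_k. \tag{12}$$

By (6) and (12), every $x\in P$ satisfies $s_k^Tx\le f(x,\Theta_k)-f^*+Ce_k$. Apply this to $x^\circ$, to a point of $\Phi$ with support $J$, and to a strictly positive point. The results are

$$s_{k,j}\le Ce_k\ \ (j\in J_0),\qquad s_{k,j}\to0\ \ (j\in J),\qquad\|s_k\|\le C. \tag{13}$$

Let $\check x_k$ be the point of $\Psi$ nearest to $x_k$. By (8) and (9),

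$$f(\hat x_k-\check x_k,\Theta_k)=g_k^Tu_k+o(\mu_k)+O(t_k\|u_k\|^2).$$

By (6), (9) and (13), the same number equals

$$\sum_{j\in J\setminus J_0}s_{k,j}\hat x_{k,j}+\sum_{j\in J_0}s_{k,j}(\hat x_{k,j}-\check x_{k,j})=(|J\setminus J_0|+o(1))\mu_k+O(t_ke_k).$$

Consequently

$$g_k^Tu_k=(|J\setminus J_0|+o(1))\mu_k+O(t_k\|u_k\|^2). \tag{14}$$

From (7), $\gamma_kg_k^TH_k^{-1}g_k=\beta_kg_k^Tu_k-g_k^Tu_{k+1}$. Inserting (11) and (14) gives

$$\|g_k\|^2\le C\mu_k+C\|g_k\|(\|u_k\|^2+\|u_{k+1}\|^2).$$

So $\|g_k\|\le C(\sqrt{\mu_k}+\|u_k\|^2+\|u_{k+1}\|^2)$, and (7) gives

$$\|u_{k+1}\|\le(1-\gamma_{\min}/2)\|u_k\|+C\sqrt{\mu_k}.$$

It follows that $\|u_k\|$ and $t_k$ are summable.

*Step 4: A potential.* Let $v_k=\sqrt{\alpha_k}\|u_k\|$. For $x\in\Psi$ with support $J_0$, define

$$V_k(x)=\alpha_k(f(x,\Theta_k)-f^*)-\sum_{j\in J_0}\log x_j+C_0,$$

where the constant $C_0$ makes the sum of the last two terms at least $1$ on $\Psi$.

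Put $\bar x_k=(1-C_1t_k)\check x_k+C_1t_kx^\circ\in\Psi$. If $C_1$ is a large enough constant, (9) gives

$$\|\bar x_k-x_k\|\le Ct_k,\qquad\bar x_{k,j}\ge(1-C_1t_k)x_{k,j}\quad(j\in J_0).$$

The potential is $E_k=V_k(\bar x_k)$.

For $j\in J_0$, let $a_j=\alpha_ks_{k,j}\bar x_{k,j}$. Then $a_j\ge1/4$, and (13) gives $|a_j-1|\le\delta_k+Ct_k(1+v_k^2)$. For any $x$ in the domain of $V_k$, let $a_j'=\alpha_ks_{k,j}x_j$. By (6),

$$E_k-V_k(x)=\sum_{j\in J_0}\left[(a_j-\log a_j)-(a'_j-\log a'_j)\right]\le\sum_{j\in J_0}(a_j-1-\log a_j)\le3\sum_{j\in J_0}|a_j-1|.$$

Thus $\bar x_k$ nearly minimizes $V_k$:

$$E_k\le\inf V_k+C\delta_k+Ct_k(1+v_k^2). \tag{15}$$

We have $f(\bar x_k,\Theta^*)=f^*$ and $g(\bar x_k)=0$. On the segments from $\Theta^*$ to $\Theta_k$ and to $\Theta_{k+1}$, the Hessian of $f(\bar x_k,\cdot)$ differs from $H_k$ by $O(t_k+\|u_k\|+\|u_{k+1}\|)$, which is summable. Writing $\|u\|_k^2=u^TH_ku$, we get

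$$\left|f(\bar x_k,\Theta^*+u)-f^*-\tfrac12\|u\|_k^2\right|\le\sigma_k\|u\|^2\qquad(u=u_k,\ u_{k+1}). \tag{16}$$

In particular $E_k\ge1+\epsilon v_k^2$.

*Step 5: Proof that $J_0=J$.* Suppose $|J\setminus J_0|\ge1$. Equation (7) gives the identity

$$\|u_{k+1}\|_k^2=\beta_k^2\|u_k\|_k^2-\gamma_kg_k^T(\beta_ku_k+u_{k+1}).$$

Multiply by $\alpha_{k+1}$ and use (11) and (14):

$$\alpha_{k+1}\|u_{k+1}\|_k^2\le q_k\alpha_k\|u_k\|_k^2-\tfrac12\gamma_k\beta_k\rho_k+C\alpha_{k+1}\left(\beta_kt_k\|u_k\|^2+t_ke_{k+1}+\mu_k\|u_{k+1}\|\right).$$

Condition (4) says that $q_k\le1$. Hence $\sqrt{\alpha_{k+1}}\beta_k\|u_k\|\le v_k$, and by (7), $\sqrt{\alpha_{k+1}}\,t_k\le C(\eta_k+v_k+v_{k+1})$. The three error terms are therefore at most constant multiples of

$$\|u_k\|v_k(\eta_k+v_k+v_{k+1}),\qquad t_k(1+v_{k+1}^2),\qquad\eta_kv_{k+1}.$$

Moreover $\beta_k\rho_k\ge q_k$, and $q_k+(1-q_k)v_k^2\ge\min(1,v_k^2)$. It follows that

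$$\alpha_{k+1}\|u_{k+1}\|_k^2\le\alpha_k\|u_k\|_k^2-\epsilon\min(1,v_k^2)+\sigma_k(1+v_k^2+v_{k+1}^2). \tag{17}$$

One consequence is $v_{k+1}\le C(1+v_k)$. On the other hand, (14) implies $\|g_k\|\|u_k\|\ge\mu_k/4$. With (7), this gives

$$\tfrac14\le Cv_k(v_k+v_{k+1})\le Cv_k(1+v_k).$$

So $v_k$ is bounded away from zero.

The barrier terms in $V_{k+1}(\bar x_k)$ and $V_k(\bar x_k)$ are equal. Thus (16) and (17) give

$$V_{k+1}(\bar x_k)\le E_k-\epsilon+\sigma_k(1+v_k^2+v_{k+1}^2).$$

Now use (15) at time $k+1$, together with $\delta_{k+1}\to0$ and $1+v_l^2\le CE_l$. The result is

$$(1-\sigma_k)E_{k+1}\le(1+\sigma_k)E_k-\epsilon.$$

Since $\sigma_k$ is summable, $E_k$ is bounded. The same inequality then gives $E_{k+1}\le E_k-\epsilon/2$ for all large $k$, contradicting $E_k\ge1$. Hence $J_0=J$.

*Step 6: Rate and convergence of $x_k$.* The point $x^\circ$ now lies in the relative interior of $\Phi$. Let

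$$W=\{\zeta\in\ker A:\zeta_j=0\text{ for }j\notin J\},\qquad U=g(W),$$

and let $\Pi$ be the orthogonal projection onto $U$. Then $g(\Phi)$ is a neighborhood of $0$ in $U$. So $h(u)\ge\epsilon\|\Pi u\|$, and (11) gives $\|\Pi u_k\|\le Ce_k$.

By (9), $\|g_k-\Pi g_k\|\le C\mu_k$. Apply $\Pi$ to (7). Since $\Pi H_k^{-1}$ is uniformly positive definite on $U$,

$$\|g_k\|\le C(\mu_k+\beta_k\|u_k\|^2+\|u_{k+1}\|^2). \tag{18}$$

For $w_k=\sqrt{\alpha_k}u_k$, whose norm is $v_k$, equations (7) and (18) give

$$\|w_{k+1}-\sqrt{q_k}\,w_k\|\le C(\eta_k+\|u_k\|v_k+\|u_{k+1}\|v_{k+1}).$$

The coefficients $\eta_k$ and $\|u_k\|$ are summable and $q_k\le1$. So $v_k$ is bounded, and the right side is summable. Then $v_{k+1}\le v_k-(1-\sqrt{q_k})v_k+\sigma_k$ shows that $(1-\sqrt{q_k})v_k$ is summable. Hence $w_k$ converges to some $w$.

Thus $e_k=O(\mu_k)$, which with (12) proves the rate (5). From (6), (9), (13) and (18),

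$$t_k+\|S_k-\Theta^*\|\le C\mu_k,\qquad x_{k,j}\ge\epsilon\ \ (j\in J),\qquad x_{k,j}\le C\mu_k\ \ (j\notin J). \tag{19}$$

Define

$$V(x)=\tfrac12w^T\nabla^2f(x,\Theta^*)w-\sum_{j\in J}\log x_j+C_0.$$

Then $V_k-V\to0$ uniformly on their common domain. The first term of $V$ is linear in $x$, so $V$ has a unique minimizer $x^*$ in $\Psi$, and its support is $J$. By (15), $\bar x_k$ is a minimizing sequence for $V$. Therefore $\bar x_k\to x^*$ and $x_k\to x^*$.

By (13), $s_k$ has a cluster point. It is a slack vector at $\Theta^*$ that vanishes on $J$, and it is positive off $J$ by (6) and (19). This proves strict complementarity.

Finally, for $\Theta$ near $\Theta^*$, all optimal vertices of the LP lie in $\Phi$. If $U=\{0\}$, then $\Theta^*$ minimizes $f(x,\cdot)$ for every $x\in\Phi$. Hence

$$U=\{0\}\ \Longrightarrow\ (x^*,\Theta^*)\text{ is a local minimizer}. \tag{20}$$

If $x^*$ is a vertex, then $\Phi=\{x^*\}$ and $U=\{0\}$. The minimizer is strict because the nearby LPs have the unique solution $x^*$ and $\nabla^2f(x^*,\Theta^*)\succ0$. $\square$

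Theorem 1 holds for every initial point of a regular run. For the network, it says that a sample tied between its best agents in the limit has positive probability under each of them. Such fractional limits cannot be excluded for every initial point, since agents that start equal remain equal under exact centering. The next result shows that limits which are not local minimizers are exceptional. Its proof uses the invariant cone technique of stable manifold theory, followed by the pullback of a null set as in [12, 14].

**Theorem 2** *Fix sequences $\alpha_k$ and $\gamma_k<1$ satisfying (3) and (4), and let $\delta_k=0$. The initial points $\Theta_0$ whose run is regular, but whose limit is not a local minimizer, form a set of Lebesgue measure zero.*

**Proof:** By Step 1 there are finitely many possible limits $\Theta^*$. By (20), it suffices to treat one with $U\ne\{0\}$. By (5) and (19), each regular run with this limit admits a positive integer $K$ such that, for $k\ge K$,

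$$\|u_k\|\le K\sqrt{\mu_k},\qquad\|S_k-\Theta^*\|\le K\mu_k,\qquad\nabla^2f(x_k,\Theta^*)\succeq I/K,$$

$$x_{k,j}\ge1/K\ \ (j\in J),\qquad x_{k,j}\le K\mu_k\ \ (j\notin J).$$

Taking a countable union, we may fix $K$. The constants below, and the meaning of "large $k$", are uniform over this class of runs. Let $\Lambda\ge1$ bound $\|\nabla^2f(x,\Theta)\|$ for $x\in P$ and $\Theta$ near $\Theta^*$, and put $\tau=1/(4K\Lambda)$.

Take two runs in the class, one marked by primes. At a large time $k$, write

$$\Delta=\Theta_k-\Theta_k',\qquad\xi=x_k-x_k',\qquad d^2=\sum_j\frac{\xi_j^2}{x_{k,j}x'_{k,j}}.$$

Then $\|\xi\|\le Cd$, and $|\xi_j|\le K\mu_kd$ for $j\notin J$. Since $\xi\in\ker A$, it follows that $\mathrm{dist}(\xi,W)\le C\mu_kd$. Subtracting the two exact centering conditions gives, for $\zeta\in\ker A$,

$$g(\zeta)^T\Delta+O(\sqrt{\mu_k}\|\Delta\|\|\zeta\|)=-\mu_k\sum_j\frac{\xi_j\zeta_j}{x_{k,j}x'_{k,j}}. \tag{21}$$

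Suppose that $\|\Pi\Delta\|\ge\tau\|\Delta\|>0$. Choose $\zeta\in W$ with $g(\zeta)=\Pi\Delta/\|\Pi\Delta\|$ and $\|\zeta\|\le C$. Equation (21) gives $\tau\|\Delta\|\le C\mu_kd+C\sqrt{\mu_k}\|\Delta\|$, so

$$\|\Delta\|\le C\mu_kd.$$

Taking $\zeta=\xi$ instead gives

$$\|g(\xi)\|\ge\mu_kd^2/\|\Delta\|-C\sqrt{\mu_k}\,d\ge\epsilon d.$$

Hence $p=\Pi g(\xi)$ satisfies $\|g(\xi)-p\|\le C\mu_kd$ and $\|p\|\ge\epsilon d$.

Next subtract $\nabla f(x'_k,S'_k)=0$ from $\nabla f(x_k,S_k)=0$. With $H$ the average of $\nabla^2f(x_k,\cdot)$ between $S_k'$ and $S_k$,

$$H(S_k-S_k')=-\nabla f(\xi,S_k')=-p+O(\mu_kd),\qquad I/(2K)\preceq H\preceq\Lambda I.$$

The next difference of the two runs is therefore

$$\Delta^+=\beta_k\Delta+\gamma_k(S_k-S'_k)=-\gamma_kH^{-1}p+O(\mu_k\|p\|).$$

Since $p\in U$, we have $\|\Pi H^{-1}p\|\ge\|p\|/\Lambda\ge2\tau\|H^{-1}p\|$. So there is a $k_1$ such that, for $k\ge k_1$,

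$$\|\Pi\Delta^+\|\ge\tau\|\Delta^+\|,\qquad\|\Delta^+\|\ge2\|\Delta\|.$$

By induction the distance between the runs is unbounded. This is impossible, as they have the same limit.

At time $k_1$, any two runs in the class thus satisfy $\|\Pi\Delta\|\le\tau\|\Delta\|$, where $\tau\le1/4$. Their positions lie on a Lipschitz graph over a subset of the proper subspace $U^\perp$. This is a null set.

It remains to show that preimages of null sets under each iteration map $T_k:\Theta_k\mapsto\Theta_{k+1}$ are null. By the implicit function theorem, $T_k$ is analytic on $\mathbb R^D$. The function $\alpha_kf(x,S(x))-\sum_j\log x_j$ attains its minimum at a strictly positive $x\in P$. Its optimality condition says that $x$ is the central point for $\Theta=S(x)$. At this $\Theta$, with $G$ the Jacobian of $c$,

$$DT_k=\beta_kI+\gamma_k\alpha_k[\nabla^2f(x,\Theta)]^{-1}G^TXP_{AX}XG.$$

All eigenvalues of this matrix are real and at least $\beta_k>0$. The analytic function $\det DT_k$ is therefore not identically zero, and it vanishes only on a null set. Elsewhere $T_k$ is a local diffeomorphism, which proves the claim. $\square$

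For the network with weight decay, Theorem 2 gives convergence to a local minimizer from almost every initial point, with no assumption on the run.

The estimate (19) also yields a version with inexact centering, adaptive parameters, and $\gamma_k=1$ allowed. It uses a vanishing random perturbation, a device applied to a different algorithm in [16].

**Corollary 1** *Let $\tau_k=1/(k+8)$. In the $Q$-update, find $\tilde x_k$ of proximity at most $\tau_k$ and set*

$$x_k=\tilde x_k+\tau_k\tilde X_kP_{A\tilde X_k}\chi_k,$$

*where $\chi_k$ is uniform in the unit ball and independent of the past. Assume (4). For every $\Theta_0$, with probability one, the run converges to a local minimizer if it is regular.*

**Proof:** The point $x_k$ is feasible and has proximity at most $3\tau_k$, so Theorem 1 applies. Fix one of the finitely many possible limits with $U\ne\{0\}$, and fix $\zeta\in W$ with $g(\zeta)\ne0$. Put $\phi(x)=g(\zeta)^Tg(x)$.

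As $\sqrt{\mu_k}$ is monotone and summable, $\mu_k=O(k^{-2})$. By (19), convergence of a regular run to this limit requires, for some integer $K$ and all $k\ge K$,

$$|\phi(x_k)|\le K/k^2,\qquad\min_{j\in J}\tilde x_{k,j}\ge1/K.$$

Given the past and the second inequality, $\phi(x_k)$ is affine in $\chi_k$ with gradient of norm at least $\tau_k\phi(\zeta)/(K\|\zeta\|)$. So the two inequalities hold together at time $k$ with probability $O(1/k)$. They hold for all $k\ge K$ with probability zero. $\square$

The following result shows that (4) cannot be relaxed. It is proved in Section 5.

**Theorem 3** *Fix sequences $\alpha_k$ and $\gamma_k<1$ satisfying (3), and put $\ell_k=\prod_{l<k}(1-\gamma_l)$. Suppose that*

$$\Gamma=\sum_k\frac1{\alpha_k\ell_k\ell_{k+1}}<\infty. \tag{22}$$

*Then there is a network with $N=1$, $M=2$, $R=3$, and a nonempty open set of initial points, from which every run is regular and converges to a point that is neither strictly complementary nor a local minimizer. The rate (5) also fails.*

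For constant $\rho=\alpha_{k+1}/\alpha_k>1$ and $0<\gamma<1$, condition (22) is equivalent to $\rho(1-\gamma)^2>1$. For constant parameters, then, the conclusions of Theorems 1 and 2 hold for all problems **if and only if** $\rho(1-\gamma)^2\le1$. Even a vanishing violation can cause failure, since (22) holds when $\gamma$ is constant and $\rho_k(1-\gamma)^2=1+2/(k+1)$.

The iteration count follows from (5). If $C$ is the constant there, the error is at most $2^{-L}$ once $\alpha_k\ge C2^L$. Up to an additive term depending on the run, this takes

* $O(\sqrt nL)$ iterations for the schedule of [1];
* $O(L)$ iterations for $\rho=4$ and $\gamma\ge1/2$;
* $O(\log L)$ iterations for $\alpha_0=2$, $\alpha_{k+1}=\alpha_k^{3/2}$ and $\gamma_k=1-\alpha_k^{-1/4}$.

These counts concern the error in the parameters and in the training cost, rather than the duality gap of the current LP. For the network, Proposition 1 performs the $k$th $Q$-update of Corollary 1 in $O(n\log(n(k+8)))$ arithmetic operations, however large $\alpha_k$ is.

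## 5 Analytical Example

The example places one sample at a tie between two agents. Ties of this kind are used in [8] to show that the $k$-means method can stop at a point that is not a local minimizer.

**Proof of Theorem 3:** Take inputs $1,3,4$, outputs $0$, weights $p_i=1/3$, and $\kappa_e=\kappa_c=3\kappa$. Here $\kappa=16\Gamma/a^2$ and $a=1/100$. Then

$$c_{mi}=\kappa\left[(\omega_m-z_i)^2+\theta_m^2z_i^2\right].$$

Let $x^*$ assign inputs $1$ and $3$ to the first agent and input $4$ to the second. Its minimizer $\Theta^*$ has $\omega^*=(2,4)$ and $\theta^*=0$.

Start with $|\theta_m|<a$ and $2a<\omega_m-\omega_m^*<3a$. Since the outputs vanish, $|\theta_{m,k}|\le a\ell_k$. Write $\omega_{m,k}=\omega_m^*+\ell_kd_{m,k}$. We show by induction that $a\le d_{m,k}\le4a$.

Assume this through time $k$. For input $3$, the second agent's cost exceeds the first agent's by at least

$$\kappa\left[(1+a\ell_k)^2-1-9a^2\ell_k^2\right]\ge\kappa a\ell_k.$$

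For the other two inputs, the agent chosen by $x^*$ is cheaper by more than $\kappa$. By (6), the slack of each assignment unused by $x^*$ is at least $\kappa a\ell_k$. Its probability is therefore at most

$$\varepsilon_k=\frac{2}{\kappa a\alpha_k\ell_k}\le\frac a8.$$

The centers in $S(x_k)$ are weighted means of the inputs. The first differs from $2$ by at most $3\varepsilon_k/(2-2\varepsilon_k)$, and the second differs from $4$ by at most $4\varepsilon_k/(1-\varepsilon_k)$. Both bounds are at most $8\varepsilon_k$, so

$$|d_{m,k+1}-d_{m,k}|\le8\varepsilon_k/\ell_{k+1}.$$

The total change through time $k+1$ is at most $16\Gamma/(\kappa a)=a$. This completes the induction.

Thus $(x_k,\Theta_k)\to(x^*,\Theta^*)$. The limiting Hessian is positive definite, so the run is regular.

At $\Theta^*$, input $3$ has the same cost under both agents. Its unused assignment has zero probability and zero slack, so strict complementarity fails. Moving any small fraction of this input to the second agent keeps the cost at $2\kappa$ and makes the gradient in $\Theta$ nonzero. There are therefore points of lower cost arbitrarily near the limit.

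Finally, $f(x_k,\Theta_k)\ge f(x^*,\Theta_k)\ge2\kappa+\kappa a^2\ell_k^2$, while (22) gives $\alpha_k\ell_k^2\to\infty$. So (5) fails. $\square$

The example also separates the logarithmic barrier from the entropy used in deterministic annealing [18]. With Gibbs assignments $x_{mi}\propto\exp(-\alpha_kc_{mi})$, one may take $\varepsilon_k=\exp(-\kappa a\alpha_k\ell_k)$. For constant parameters and large $\kappa$, the same induction then succeeds whenever $\rho(1-\gamma)>1$. In the range $(1-\gamma)^{-1}<\rho\le(1-\gamma)^{-2}$, the entropic iteration is trapped at this point from an open set. By Theorem 1, no regular run of Algorithm 1 converges to it.

## 6 Discussion

This paper has settled the simultaneous convergence question of [1] for Algorithm 1, with large steps allowed. A single inequality replaces the two data dependent step size bounds, and it is necessary and sufficient for constant parameters. Near a tie, the $\Theta$-update multiplies the squared distance to the tie by $(1-\gamma)^2$, while the barrier subtracts a further amount of order $1/\alpha_k$. The iterates cross the tie unless the barrier fades faster than this squared distance.

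The results have three limitations. The minimizers are local. The constant in (5) depends on the data and the run, so no polynomial bound in the input size is claimed. Plain AM can need exponentially many iterations [19], and the initial phase of Algorithm 1 is not bounded here. Finally, runs that lose rank, for instance by emptying an agent in a network without weight decay, are not covered. The initial phase and the rank deficient runs are natural subjects for further work.
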